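# Hierarchical Averaging SGD under Weak Assumptions: The Exchange Rate between Local and Global Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Global reductions are a major cost of distributed training, and the *Hier-AVG* algorithm of Zhou and Cong replaces some of them by reductions inside a node. Its known guarantees require a globally Lipschitz gradient and noise of finite variance. We prove that the unmodified algorithm keeps its linear speedup when the gradient is Lipschitz only up to an additive constant and the noise has only a moment of order $p\in(1,2]$. If the noise has more than two moments, the assumptions are needed on a single sublevel set. Suppose that $m$ samples estimate one gradient to the target accuracy. With $P$ learners, nodes of size $S$ and batch size $B$, the local and global averaging intervals may then be of order $m/(P^pB)$ and $S^{p-1}m/(P^pB)$. A two-dimensional example shows that both orders are optimal for *Hier-AVG*, even if its step sizes are chosen adaptively, subject to a mild cap.

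## 1 Introduction

When many learners train one model, synchronizing them can cost more than computing gradients. A common remedy is to average their parameters only once every several SGD steps (Zhou and Cong, 2018; Stich, 2019; Yu et al., 2019; Wang and Joshi, 2018). Communication is much cheaper within a node than across nodes. Zhou and Cong (2019) therefore proposed *Hier-AVG*, which averages within nodes every $K_1$ steps and over all learners every $K_2$ steps.

Their main result (Theorem 3.1 there) assumes an $L$-Lipschitz gradient and unbiased stochastic gradients with variance at most $\sigma^2$ and second moment at most $G^2$. For step size $\gamma\le 1/L$ and initial gap $\Delta$, it bounds the mean squared gradient norm over $T$ steps by
$$\frac{2\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{PB}+4L^2\gamma^2K_2^2G^2. \tag{1.1}$$
This gives linear speedup for $K_2\asymp T^{1/4}/(PB)^{3/4}$. The closest later work is by Wang et al. (2022). For $L\gamma K_2\lesssim1$, they remove the second moment bound and reduce the last term to order $L^2\gamma^2\sigma^2(K_1+K_2/S)/B$. They still need global smoothness and finite variance.

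Weaker assumptions have been studied mainly for one learner or for modified algorithms. Fatkhullin et al. (2025) and Yamada et al. (2026) analyze sequential methods under heavy-tailed noise, and Li et al. (2023) do so under generalized smoothness. The distributed guarantees of Liu et al. (2022) and Armacki et al. (2026) use clipping. As for lower bounds, the sharp results of Glasgow et al. (2022) concern one level of averaging, convex objectives and a constant step size.

Our contributions are as follows.

1. In section 3.2, we extend (1.1) and the identical-data bound of Wang et al. to non-Lipschitz gradients and to biased noise of infinite variance.
2. In section 3.3, we deduce linear speedup, with a global interval $S^{p-1}$ times the local one.
3. In section 3.4, we show that adaptive step sizes cannot lengthen these intervals. To our knowledge, this is new even under the original assumptions.
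4. In section 3.5, we show that assumptions on one sublevel set suffice if the noise has more than two moments, and that two moments are not enough.

For a globally Lipschitz gradient and finite variance, our upper bound has the same order as that of Wang et al., and the new result is the lower bound. Our claims concern the dependence on $P,S,K_1,K_2$; we claim no new rate for a single learner. The lower bounds are specific to *Hier-AVG*. They do not cover methods with a separate server step size (Karimireddy et al., 2020).

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_q$ depends only on $q$. The parameters are:

- $P$, the number of learners, and $S$, the number per node, with $S\mid P$;
- $K_1$ and $K_2$, the local and global averaging intervals, with $K_1\mid K_2$;
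- $B$, the batch size, and $\gamma$, the step size;
- $p\in(1,2]$, the order of the noise moment.

We minimize a locally Lipschitz function $F:\mathbb R^d\to\mathbb R$, starting from $w_0$. If $F$ is not $C^1$, then $\nabla F$ denotes a fixed Borel map that equals the gradient almost everywhere.

**Assumption 1.** There are $\kappa\ge0$ and $L,\Gamma>0$ such that, for all $v,w$,
$$\|\nabla F(v)-\nabla F(w)\|\le\kappa+\psi(\|v-w\|),\qquad \psi(u)=\min\{Lu,\Gamma u^{p-1}\}.$$
Here $\Gamma=L$ if $p=2$, and $\Gamma\ge L^{p-1}\kappa^{2-p}$ if $p<2$.

The additive slack is in the spirit of Devolder et al. (2014). The assumption covers the following cases.

- A Lipschitz gradient, with $p=2$ and $\kappa=0$.
- A gradient that varies by at most $\kappa$ over distance $r$, with $p=2$ and $L=\kappa/r$. This includes all uniformly continuous gradients, as well as small jumps.
- A gradient that is Hölder with constant $H$ and exponent $\nu\le p-1$. For any $\kappa>0$, take $L=\kappa(H/\kappa)^{1/\nu}$ and $\Gamma=L^{p-1}\kappa^{2-p}$.

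**Assumption 2.** $F\ge F^*$ and $F(w_0)-F^*\le\Delta$.

**Assumption 3.** The stochastic gradient $g(w;\xi)$ has a mean $\mu(w)$, and
$$\|\mu(w)-\nabla F(w)\|\le\kappa,\qquad \mathbb E\|g(w;\xi)-\mu(w)\|^p\le\sigma^p.$$

As usual in the oracle model, $g$ may be any measurable estimator. We call it unbiased if $\mu=\nabla F$. No bound on $\|\nabla F\|$ is assumed.

## 3 Main Results

We recall the algorithm and state a general bound. We then determine the admissible intervals, and finally localize the assumptions. All proofs are in section 5.

### 3.1 *Hier-AVG* Algorithm

**Algorithm 1** (Zhou and Cong, 2019). Every learner starts at $w_0$. For $t=0,1,\dots$:

1. Learner $j$ draws fresh i.i.d. samples and computes $w_t^j-\frac{\gamma}{B}\sum_{i=1}^B g(w_t^j;\xi^j_{t,i})$.
2. If $K_2\mid t+1$, the results are averaged over all learners. Otherwise, if $K_1\mid t+1$, they are averaged within each node.
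3. The point now held by learner $j$ is $w_{t+1}^j$.

We write
$$\bar w_t=\frac1P\sum_jw_t^j,\qquad \mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(\bar w_t)\|^2,\qquad Q=K_1-1+\frac{K_2-K_1}{S^{p-1}}.$$

### 3.2 On the Convergence of *Hier-AVG*

**Theorem 3.1** (fixed step size and fixed batch size). *Let Assumptions 1–3 hold and let $0<L\gamma K_2\le1/4$. Put*
$$V=\frac{\Gamma\sigma^p\gamma^{p-1}}{(PB)^{p-1}},\qquad U=L^2\gamma^2\sigma^2\Big(\frac{Q}{B^{p-1}}\Big)^{2/p},\qquad \mathcal E=\frac{\Delta+\kappa^2/L}{\gamma T}+\kappa^2+V+U.$$
*Then for all $T\ge1$ and $A>0$,*
$$\mathbb E\,\mathcal G_T\le C\mathcal E,\qquad \Pr\Big(\max_{t\le T}F(\bar w_t)\ge F^*+A\Big)\le\frac{C\gamma T\mathcal E}{A}. \tag{3.1}$$
*The term $U$, including $Q$, may be evaluated with any other pair $(p',\sigma')$, $p'\in(1,2]$, for which the moment bound of Assumption 3 holds.*

For $p=2$ and $\kappa=0$, we recover the order obtained by Wang et al. We also recover (1.1) up to a constant, because for $L\gamma K_2>1/4$ that bound exceeds a quarter of the trivial bound $G^2$. The cost $U$ of infrequent averaging does not involve $\Gamma$, which matters in part (b) below.

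### 3.3 Local Averaging Lengthens the Global Interval by a Factor $S^{p-1}$

Fix an accuracy $\epsilon>0$ and define
$$D=\frac{L\Delta}{\epsilon^2},\qquad m=\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}},\qquad h(M)=\max\Big\{K_2,\ \frac M{PB},\ \Big(\frac mB\Big)^{1-1/p}Q^{1/p}\Big\}.$$
From now on we assume $D\ge1$.

**Theorem 3.2** (iteration complexity).

*(a) Let Assumptions 1–3 hold with $\kappa\le\epsilon$ and $\Gamma=L^{p-1}\epsilon^{2-p}$. If $h=h(m)$, $\gamma=1/(4Lh)$ and $T\ge Dh$, then $\mathbb E\,\mathcal G_T\le C\epsilon^2$.*

*(b) Let Assumptions 2 and 3 hold with $g$ unbiased. In place of Assumption 1, suppose only that*
$$\|\nabla F(v)-\nabla F(w)\|\le\epsilon+L\|v-w\| \tag{3.2}$$
*for all $v,w$. For $\delta\in(0,1)$, put $\tilde m=m(D/\delta)^{(2-p)/(2p-2)}$. If $h=h(\tilde m)$, $\gamma=1/(4Lh)$ and $Dh\le T\le2Dh$, then $\mathcal G_T\le\epsilon^2/\delta$ with probability at least $1-C\delta$.*

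In part (a), the number of steps is $Dm/(PB)$, a linear speedup, whenever
$$K_1\le\frac{m}{2P^pB},\qquad K_2\le\frac{S^{p-1}m}{2P^pB}. \tag{3.3}$$
These intervals do not depend on the smoothness of $F$. With the longest of them, the run uses order $(P/S)^{p-1}D$ global reductions.

Part (b) covers every Lipschitz gradient under noise of infinite variance. For fixed $\delta$, and under (3.3), the learners together use order
$$D\tilde m\asymp\big(\sigma\sqrt{L\Delta}/\epsilon^2\big)^{p/(p-1)}$$
samples. This equals the sample complexity that Fatkhullin et al. (2025) show to be tight for sequential SGD with deterministic non-increasing step sizes, so the speedup is again linear. If $\tilde m\ge Pm$, then any $K_1\le K_2\le\tilde m/(PB)$ gives the same $h$. In that case order $D$ global reductions suffice without local averaging.

### 3.4 Adaptive Step Sizes Do Not Permit Longer Intervals

Zhou and Cong allow a different step size $\gamma_n$ in the $n$-th global interval. One might hope to make progress with large steps and then remove their bias with small ones. The next theorem rules this out. Let
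$$Q_*=\min\Big\{K_1,\frac mB\Big\}+\frac1{S^{p-1}}\min\Big\{K_2,\frac m{SB}\Big\}.$$

**Theorem 3.3** (adaptive step size). *Suppose that $Q_*\ge C$. There is a problem on $\mathbb R^2$ that satisfies Assumptions 2 and 3 with $g$ unbiased, satisfies*
$$\|\nabla F(v)-\nabla F(w)\|\le\min\{\epsilon,L\|v-w\|\},$$
*and has the following property. Let each $\gamma_n$ be any function of the history before the $n$-th global interval, with $0\le L\gamma_nK_2\le D$. Then, with probability at least $1/2$,*
$$\|\nabla F(\bar w_t)\|\ge c\epsilon\quad\text{for all } t\le cD\Big(\frac mB\Big)^{1-1/p}Q_*^{1/p}. \tag{3.4}$$

The problem does not depend on the step size rule, and it meets the hypotheses of both parts of Theorem 3.2. The cap on $\gamma_n$ is $4D$ times larger than the one in Theorem 3.1.

It follows that (3.3) is necessary up to constants. Let $m\ge P^pB$ and $\lambda\ge1$. Suppose that some rule brings the gradient norm below $c\epsilon$ within $\lambda Dm/(PB)$ steps, with probability above $1/2$. Then $Q_*\le C\lambda^pm/(P^pB)$. If $(P/S)^p>C\lambda^p$, the minima in $Q_*$ must equal $K_1$ and $K_2$, and so
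$$K_1+\frac{K_2}{S^{p-1}}\le C\lambda^p\frac{m}{P^pB}.$$

More generally, suppose that $SK_2B\le m$. Then $Q\le Q_*$ and $K_2\le(m/B)^{1-1/p}Q_*^{1/p}$. Hence (3.4) matches Theorem 3.2(a) whenever $h(m)>m/(PB)$.

For $p=2$ and $D\ge C$, every algorithm needs $cDm$ stochastic gradients in the worst case (Arjevani et al., 2023). In this regime, the complexity of *Hier-AVG* under the best capped step size rule is therefore, up to constants,
$$\frac{L\Delta\sigma^2}{PB\epsilon^4}+\frac{L\Delta\sigma}{\epsilon^3}\sqrt{\frac{K_1+K_2/S}{B}}.$$

### 3.5 Assumptions on One Sublevel Set Suffice

Global bounds on curvature and noise fail even for polynomial losses. In this section, $m$, $Q$ and $h=h(m)$ are defined with $p=2$. Fix $\delta\in(0,1)$ and let
$$\mathcal X=\{w:F(w)<F^*+2\Delta/\delta\}.$$

**Theorem 3.4** (local assumptions). *Let Assumption 2 hold, and let (3.2) hold whenever the segment $[v,w]$ lies in $\mathcal X$. Suppose that on $\mathcal X$ the estimator $g$ is unbiased and $\mathbb E\|g-\nabla F\|^q\le\sigma^q$ for some $q>2$. Let $D\ge P^{4/(q-2)}$ and $\gamma=1/(40Lh)$, and let $T\in[Dh,2Dh]$ be a multiple of $K_2$. Then $\mathcal G_T\le\epsilon^2/\delta$ with probability at least $1-C_q\delta$.*

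Thus the intervals (3.3) still give linear speedup. For small $\epsilon$, the theorem applies to every average of finitely many $C^1$ losses that has bounded sublevel sets. Indeed, on the compact closure of $\mathcal X$, the gradient is uniformly continuous and the sampling noise is bounded.

With only two moments, the number of steps can be larger by a factor of order $P^2$.

**Theorem 3.5** (two moments are not enough). *Let $P\ge2$, $K_1\ge2$, $D\ge4$ and $0<\gamma\le1/L$. There are a $C^1$ function satisfying Assumption 2, with $L$-Lipschitz gradient on $\mathcal X$, and centered additive noise of variance at most $\sigma^2$, for which the following holds. With probability at least $1/20$,*
$$\|\nabla F(\bar w_t)\|\ge\epsilon\quad\text{for all }t\le\frac{\delta PDm}{64B}.$$

## 4 Conclusion

*Hier-AVG* keeps its linear speedup under much weaker assumptions than those of its earlier analyses. Averaging within nodes of size $S$ saves a factor of order $S^{p-1}$ in global reductions, and adaptive step sizes cannot save more in the worst case. Our lower bound fixes the batch size and caps the step size. Whether these two restrictions can be removed remains open.

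## 5 Proofs

Let $\mathcal F_t$ be the history before step $t$. Let $\rho$ be the $C^1$ function with $\rho(s)=0$ for $s\le0$ and $\rho'(s)=\min\{s,1\}$ for $s\ge0$.

For martingale differences $\zeta_1,\dots,\zeta_n$ in $\mathbb R^d$,
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^q\le\begin{cases}2\sum_i\mathbb E\|\zeta_i\|^q,&1<q\le2,\\ C_q\,n^{q/2-1}\sum_i\mathbb E\|\zeta_i\|^q,&q>2.\end{cases} \tag{5.1}$$
For $d=1$, the first case is due to von Bahr and Esseen (1965), and the second follows from the square function inequality (Burkholder, 1973). For general $d$, apply these to $\langle\zeta_i,v\rangle$ and average over a standard Gaussian $v$.

The errors $g-\mu$ of individual samples, ordered by time, are martingale differences. We apply (5.1) to them conditionally on the past.

### 5.1 Proof of Theorem 3.1

We measure progress with a smooth function close to $F$. Its construction is a form of Ilmanen's insertion lemma (see Bernard, 2010) and uses the convex envelope formula of Azagra et al. (2018).

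**Lemma 1.** Under Assumption 1, there is a function $\Phi$ with $|\Phi-F|\le\kappa^2/(2L)$, $\|\nabla\Phi-\nabla F\|\le4\kappa$, and
$$\|\nabla\Phi(v)-\nabla\Phi(w)\|\le\min\{2L\|v-w\|,\ 10\Gamma\|v-w\|^{p-1}\}.$$

*Proof.* Put $\eta=\kappa^2/(2L)$. Integration along a segment gives
$$|F(w+z)-F(w)-\langle\nabla F(w),z\rangle|\le\kappa\|z\|+\tfrac L2\|z\|^2\le\eta+L\|z\|^2. \tag{5.2}$$
If $F$ is not $C^1$, integrate along translates of the segment, almost all of which are admissible by Fubini's theorem, and let the translation tend to zero.

Define
$$F^+(w)=\eta+\inf_v\big\{F(v)+\langle\nabla F(v),w-v\rangle+L\|w-v\|^2\big\},$$
$$\Phi(w)=\inf\sum_i\lambda_i\big(F^+(w+z_i)+L\|z_i\|^2\big).$$
The second infimum runs over finite convex combinations with $\sum_i\lambda_iz_i=0$. By (5.2), we have $F\le F^+\le F+\eta$ and $F-\eta\le\Phi\le F^+$.

The function $\Phi+L\|\cdot\|^2$ is convex, since it is the convex envelope of $F^++L\|\cdot\|^2$. The function $F^+-L\|\cdot\|^2$ is an infimum of affine functions. Hence $\Phi-L\|\cdot\|^2$ is an infimum of concave functions and is concave. These two properties imply that $\Phi$ has a $2L$-Lipschitz gradient (Cannarsa and Sinestrari, 2004, section 3.3).

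Comparing (5.2) with the Taylor bound for $\Phi$ gives, for every $s>0$,
$$s\|\nabla F(w)-\nabla\Phi(w)\|\le2\eta+\kappa s+\tfrac32Ls^2.$$
Taking $s=\kappa/L$, or $s\to0$ if $\kappa=0$, gives the bound $4\kappa$.

Finally, over a distance $u$, the gradient of $\Phi$ changes by at most
$$\min\{2Lu,\,9\kappa+\Gamma u^{p-1}\}\le9\min\{Lu,\kappa\}+\Gamma u^{p-1}\le10\Gamma u^{p-1}.\qquad\square$$

Next we bound the disagreement between learners. Write
$$e_t^j=\frac1B\sum_ig(w_t^j;\xi_{t,i}^j)-\mu(w_t^j),\qquad \bar\mu_t=\frac1P\sum_j\mu(w_t^j),\qquad b_t=\frac1P\sum_j\|\mu(w_t^j)-\mu(\bar w_t)\|,$$
and let $\bar e_t$ be the average of the $e_t^j$.

**Lemma 2.** For every $t$, $(\mathbb Eb_t^2)^{1/2}\le6\kappa+6\sqrt{V/2+4U}$.

*Proof.* Let $t_0$ and $t_1$ be the largest multiples of $K_2$ and $K_1$, respectively, that do not exceed $t$. Let $N(j)$ be the node of learner $j$, and set
$$X_t^j=\gamma\sum_{s=t_1}^{t-1}e_s^j,\qquad Y_t^j=\frac\gamma S\sum_{s=t_0}^{t_1-1}\sum_{i\in N(j)}e_s^i,\qquad Z_t=\gamma\sum_{s=t_0}^{t-1}\bar e_s.$$
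Unrolling the algorithm gives
$$w_t^j-\bar w_t=Z_t-X_t^j-Y_t^j-\gamma\sum_{s=t_0}^{t-1}\sum_ia_s^{ji}\big(\mu(w_s^i)-\bar\mu_s\big). \tag{5.3}$$
Here $(a_s^{ji})$ is the node-averaging matrix for $s<t_1$ and the identity for $s\ge t_1$. Both are doubly stochastic, so the norm of the last term, averaged over $j$, is at most $2\gamma\sum_sb_s$.

We have $\|\mu(v)-\mu(w)\|\le3\kappa+\psi(\|v-w\|)$. The function $\psi$ is increasing and subadditive, and $\psi(u)\le Lu$. Therefore
$$b_t\le3\kappa+\frac1P\sum_j\psi(\|X_t^j\|)+\frac1P\sum_j\psi(\|Y_t^j\|)+\psi(\|Z_t\|)+2L\gamma\sum_{s=t_0}^{t-1}b_s. \tag{5.4}$$

Each of the three $\psi$-terms is an average of $P/n$ variables $\psi(\|\Xi\|)$, one for each group of $n$ learners, with $n=1,S,P$ respectively. Each $\Xi$ is $\gamma/(nB)$ times a sum of $knB$ sample errors, where $k$ is at most $K_1-1$, $K_2-K_1$ and $K_2$ respectively. Distinct groups are conditionally independent, given $\mathcal F_{t_1}$ for the first term and given $\mathcal F_{t_0}$ for the second. Under this conditioning, (5.1) yields
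$$\mathbb E\|\Xi\|^p\le\frac{2\gamma^p\sigma^pk}{(nB)^{p-1}}.$$

Expand the square of such an average. Since $\psi(u)^2\le L\Gamma u^p$, the diagonal terms contribute in expectation at most
$$\frac nP\cdot\frac{2L\Gamma\gamma^p\sigma^pK_2}{(nB)^{p-1}}\le\frac12\Big(\frac nP\Big)^{2-p}V\le\frac V2.$$
Off-diagonal terms occur only for $X$ and $Y$, where $k/n^{p-1}\le Q$. By conditional independence, the bound $\psi(u)\le Lu$ and Jensen's inequality, they contribute at most
$$L^2\big(2\gamma^p\sigma^pQ/B^{p-1}\big)^{2/p}\le4U.$$
This last estimate does not use $\Gamma$, so it holds for any valid pair $(p',\sigma')$.

Taking $L^2$ norms in (5.4) gives
$$(\mathbb Eb_t^2)^{1/2}\le3\kappa+3\sqrt{V/2+4U}+\tfrac12\max_{t_0\le s<t}(\mathbb Eb_s^2)^{1/2}.$$
Since $b_{t_0}=0$, the lemma follows by induction. $\square$

We now prove the theorem. Averaging preserves the mean, so $\bar w_{t+1}=v_t-\gamma\bar e_t$ with $v_t=\bar w_t-\gamma\bar\mu_t$. Since $2L\gamma\le1$, the Lipschitz bound of Lemma 1 gives
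$$\Phi(v_t)\le\Phi(\bar w_t)-\frac\gamma2\|\nabla\Phi(\bar w_t)\|^2+\frac\gamma2\|\nabla\Phi(\bar w_t)-\bar\mu_t\|^2.$$
The last norm is at most $5\kappa+b_t$. The Hölder bound of Lemma 1 gives
$$\Phi(\bar w_{t+1})\le\Phi(v_t)-\gamma\langle\nabla\Phi(v_t),\bar e_t\rangle+10\Gamma\gamma^p\|\bar e_t\|^p.$$
Given $\mathcal F_t$, the inner product has mean zero. By (5.1),
$$\mathbb E[\Phi(\bar w_{t+1})\mid\mathcal F_t]\le\Phi(\bar w_t)-\frac\gamma2\|\nabla\Phi(\bar w_t)\|^2+\frac\gamma2(5\kappa+b_t)^2+20\gamma V. \tag{5.5}$$

Put $\Psi=\Phi-F^*+\kappa^2/(2L)$. Then $\Psi\ge F-F^*\ge0$ and $\Psi(w_0)\le\Delta+\kappa^2/L$. Summing (5.5) up to any stopping time $\tau\le T$ and using Lemma 2, we obtain
$$\mathbb E\Psi(\bar w_\tau)+\frac\gamma2\,\mathbb E\sum_{t<\tau}\|\nabla\Phi(\bar w_t)\|^2\le C\gamma T\mathcal E.$$
For the first claim of (3.1), take $\tau=T$ and use $\|\nabla F\|^2\le2\|\nabla\Phi\|^2+32\kappa^2$. For the second, stop when $F(\bar w_t)$ first reaches $F^*+A$, or at $T$ if this is earlier. $\square$

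### 5.2 Proof of Theorem 3.2

(a) Since $\kappa^2/L\le\Delta$, the first term of $\mathcal E$ is at most $8\epsilon^2$. Using $\sigma^p=\epsilon^pm^{p-1}$, we get
$$V\le\epsilon^2\Big(\frac m{hPB}\Big)^{p-1}\le\epsilon^2,\qquad U=\frac{\epsilon^2}{16h^2}\Big(\frac mB\Big)^{2-2/p}Q^{2/p}\le\frac{\epsilon^2}{16}.$$

(b) Let $\zeta=g-\nabla F$ and $R=\sigma(PBT/\delta)^{1/p}$. For the analysis only, set $\hat g=\nabla F+\zeta\mathbf 1\{\|\zeta\|\le R\}$. By a union bound, the runs with $g$ and $\hat g$ agree with probability at least $1-\delta$.

We have $PBT\ge D\tilde m=\delta m(D/\delta)^{p/(2p-2)}$. Hence the bias of $\hat g$ is at most
$$\beta:=\sigma^pR^{1-p}=\sigma\Big(\frac\delta{PBT}\Big)^{1-1/p}\le\epsilon\sqrt{\delta/D}\le\epsilon.$$
The variance of $\hat g$ is at most $\sigma^pR^{2-p}=PBT\beta^2/\delta$, and its central $p$-th moment is at most $(2\sigma)^p$.

Apply Theorem 3.1 to $\hat g$ with exponent $2$ and $\kappa=\epsilon$, evaluating $U$ with the pair $(p,2\sigma)$. Since $L\gamma T\le D/2$, we get $V\le L\gamma T\beta^2/\delta\le\epsilon^2/2$. As in (a), $U\le\epsilon^2/4$. Thus $\mathcal E\le C\epsilon^2$, and Markov's inequality completes the proof. $\square$

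### 5.3 Proof of Theorem 3.3

The objective is a long slope with ripples. The noise moves a learner sideways until it lands where the slope points backward, and then stops moving it. Transport caused by state-dependent noise is known in physics (Büttiker, 1987). The device of revealing the gradient only rarely comes from Arjevani et al. (2023).

Replacing $F(w)$ by $(L/\epsilon^2)F(\epsilon w/L)$, rescaling $g$ accordingly, and replacing $\gamma$ by $L\gamma$, we may assume that
$$L=\epsilon=1,\qquad\Delta=D,\qquad\sigma^p=m^{p-1},\qquad\gamma_nK_2\le D.$$
It suffices to construct a pair $(f,g)$ that meets the smoothness, gap and moment bounds up to absolute factors. For a small absolute $c_0$, the pair $(c_0f,c_0g)$ then meets them exactly. A run on that pair is a run on $(f,g)$ with step sizes $c_0\gamma_n$, which obey the same cap.

**Step 1: units, blocks and windows.** Let $k_0=2400$, $W_1=\min\{K_1,m/B\}$ and $W_2=\min\{K_2,m/(SB)\}$. Assume that $Q_*\ge k_0(k_0+1)$. We distinguish two cases.

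- If $W_2/S^{p-1}\ge k_0W_1$, then $W_1<W_2\le m/B$, so $W_1=K_1$. A *unit* is a node. Set $n=SB$, $\ell=K_1$, $K=K_2$ and $k=\lfloor W_2/K_1\rfloor$.
- Otherwise $W_1\ge Q_*/(k_0+1)\ge k_0$. A *unit* is a learner. Set $n=B$, $\ell=1$, $K=K_1$ and $k=\lfloor W_1\rfloor$.

In both cases, $W=k\ell$ satisfies
$$k\ge k_0,\qquad W\le K,\qquad nW\le m,\qquad W(B/n)^{p-1}\ge cQ_*. \tag{5.6}$$
A unit draws $n$ samples per step. Its learners agree at multiples of $\ell$, and it interacts with other units only at multiples of $K$.

Call the steps between consecutive multiples of $\ell$ a *block*. Divide each period between consecutive multiples of $K$ into *windows* of between $k$ and $2k$ blocks. The step size is constant in a window and is known at its start.

**Step 2: the problem.** Let $w=(x,y)$ and $w_0=0$. Put $x_*=3\cdot10^5D$, $\theta=y+\frac18\sin(x+4y)$ and
$$f(x,y)=\rho(x_*+1-x)+64\cos\theta.$$
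Then $f(0)-\inf f\le CD$, and
$$\partial_xf=-\rho'(x_*+1-x)-8\sin\theta\cos(x+4y),\qquad\partial_yf=-64\sin\theta\,\big(1+\tfrac12\cos(x+4y)\big).$$
So $\nabla f$ is bounded and Lipschitz with absolute constants, and $|\partial_xf|\le9$. For $x\le x_*$, we have $|\partial_xf+1|\le|\partial_yf|/4$. Hence
$$\|\nabla f(x,y)\|\ge1/2\quad\text{for }x\le x_*. \tag{5.7}$$

Let $\mathcal Z=\{\sin\theta\ge\frac12,\ \cos(x+4y)\le-\frac12\}$. On $\mathcal Z$, we have $\partial_xf\ge1$. For fixed $x$, the first condition holds on all of $y\in[\pi/4,3\pi/4]$, and the second holds on a third of that interval. Every vertical section of $\mathcal Z$ is therefore a $2\pi$-periodic set of density at least $1/12$.

Set
$$q_0=\frac1{100nW},\qquad q_1=\frac{k_0}{nW},\qquad a=m^{1-1/p}(nW)^{1/p}.$$
A sample $\xi=(\alpha,\beta,u)$ consists of independent variables $\alpha\sim\mathrm{Bernoulli}(q_0)$, $\beta\sim\mathrm{Bernoulli}(q_1)$ and $u$ uniform on $[-1,1]$. Define
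$$g(w;\xi)=\frac\alpha{q_0}\nabla f(w)+\beta au\,\mathbf 1\{w\notin\mathcal Z\}\,(0,1).$$
This estimator is unbiased. By (5.6), its central $p$-th moment is at most $C(q_0^{1-p}+q_1a^p)\le Cm^{p-1}$.

**Step 3: the drift in one window.** Condition on the history before a window of length $W'$ and step size $\gamma$. Put $\gamma_*=\pi n/a$ and
$$J=-\frac\gamma P\sum_j\sum_{t\text{ in the window}}\partial_xf(w_t^j).$$
Clearly $|J|\le9\gamma W'$. We claim that
$$\mathbb EJ\le-\tfrac12\gamma W'+10\gamma_*W'. \tag{5.8}$$
For $\gamma<\gamma_*$, this follows from the bound on $|J|$.

Suppose that $\gamma\ge\gamma_*$, and fix a unit. With probability at least $1-2nWq_0=0.98$, all its samples in the window have $\alpha=0$. Condition on this event, which does not change the law of the variables $\beta$ and $u$. If the unit begins a block in $\mathcal Z$, it stays at the same point for the rest of the window.

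Suppose instead that it begins a block outside $\mathcal Z$, and that this is not the last block of the window. Since $n\ell q_1=k_0/k\le1$, the probability that exactly one of its $n\ell$ samples has $\beta=1$ is at least $k_0/(ek)$. In that case, the unit begins the next block shifted vertically by $-\gamma au/n$. This shift is uniform on an interval of length at least $2\pi$, so the new point lies in $\mathcal Z$ with probability at least $1/24$.

Each such block thus leads into $\mathcal Z$ with probability at least $k_0/(72k)$. The expected number of blocks begun outside $\mathcal Z$ is at most $72k/k_0=0.03k$.

Now remove the conditioning on $\alpha$. Each learner spends an expected fraction at most $0.05$ of the window outside $\mathcal Z$. The expected average of $\partial_xf$ is therefore at least $0.95-9(0.05)=1/2$, which proves (5.8).

**Step 4: summing over windows.** Let $\Sigma_t$ be the sum of the step sizes of the first $t$ steps. The first coordinate $\bar x_t$ of $\bar w_t$ is the sum of four parts:

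- the conditional means of $J$ over completed windows;
- the martingale obtained by centering these variables $J$;
- the drift in the current window, which is at most $9D$;
- the martingale formed by the first coordinates of $-\gamma\bar e_s$, $s<t$.

An increment of the first martingale has conditional variance at most $81(\gamma W')^2\le81D\gamma W'$. An increment of the second has conditional variance at most $81\gamma^2/(q_0PB)\le8100D\gamma$. Thus each martingale has predictable variation at most $8100D$ times the accumulated step size.

The inequality of Dubins and Savage (1965) states that a square-integrable martingale $M$ with $M_0=0$ and predictable variation $\langle M\rangle$ satisfies
$$\Pr\big(\exists i:M_i\ge r+s\langle M\rangle_i\big)\le\frac1{1+rs}\qquad(r,s>0).$$
Apply it to both martingales with $r=97200D$ and $s=1/(32400D)$. With probability at least $1/2$, neither crosses its boundary.

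Let $t'$ be the start of the window containing $t$, so that $\Sigma_t\le\Sigma_{t'}+D$. On the above event, (5.8) gives, for all $t$,
$$\bar x_t\le10\gamma_*t-\tfrac12\Sigma_{t'}+9D+2r+\tfrac14\Sigma_{t'}+\tfrac14\Sigma_t\le10\gamma_*t+2\cdot10^5D.$$
Hence $\bar x_t\le x_*$ for all $t\le D/\gamma_*$. By (5.6),
$$\frac1{\gamma_*}=\frac1\pi\Big(\frac mB\Big)^{1-1/p}\big(W(B/n)^{p-1}\big)^{1/p}\ge c\Big(\frac mB\Big)^{1-1/p}Q_*^{1/p}.$$
Together with (5.7), this proves the theorem. $\square$

### 5.4 Proof of Theorem 3.4

As in the sequential analysis of Li et al. (2023), we confine the run to a sublevel set. Here every learner must be confined, as well as their mean. Put $A=\Delta/\delta$, so that $\epsilon^2\le LA$.

**A gradient bound.** Let $w\in\mathcal X$ with $N=\|\nabla F(w)\|>\epsilon$. Move a distance $s$ in the direction $-\nabla F(w)$. As long as the segment stays in the open set $\mathcal X$, the argument for (5.2) bounds the value by
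$$F(w)-s(N-\epsilon)+Ls^2/2.$$
This is at most $F(w)$ for $s\le(N-\epsilon)/L$, so by continuity the segment stays in $\mathcal X$ up to that length. Since $F\ge F^*$, we get $(N-\epsilon)^2\le4LA$. Thus $\|\nabla F\|\le G:=3\sqrt{LA}$ on $\mathcal X$.

**An auxiliary problem.** Let $\chi(s)=s-A\rho\big((s-F^*-A)/A\big)$ and $\hat F=\chi(F)$, with $\nabla\hat F=\chi'(F)\nabla F$. The factor $\chi'(F)$ takes values in $[0,1]$ and vanishes outside $\mathcal X$. It is $G/A$-Lipschitz, because it is a $1/A$-Lipschitz function of the $G$-Lipschitz function $\min\{F,F^*+2A\}$.

If $[v,w]\subset\mathcal X$, it follows that
$$\|\nabla\hat F(v)-\nabla\hat F(w)\|\le\epsilon+(L+G^2/A)\|v-w\|=\epsilon+10L\|v-w\|.$$
If $[v,w]$ contains a point $z\notin\mathcal X$, then $\|\nabla\hat F(v)\|\le9L\|v-z\|$ and $\|\nabla\hat F(w)\|\le9L\|w-z\|$. The same bound therefore holds for all $v,w$.

Let $\hat g=g$ on $\{F<F^*+A\}$, and let $\hat g=\nabla\hat F$ elsewhere. Consider the run on $(\hat F,\hat g)$. Theorem 3.1 applies with $p=2$, $\kappa=\epsilon$ and constant $10L$. As in section 5.2, we have $\mathcal E\le C\epsilon^2$, and also $\gamma T\le\Delta/\epsilon^2$. Outside an event of probability $C\delta$, therefore,
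$$\frac1T\sum_{t<T}\|\nabla\hat F(\bar w_t)\|^2\le\frac{\epsilon^2}\delta,\qquad\max_{t\le T}\hat F(\bar w_t)<F^*+\frac A2. \tag{5.9}$$

**Confining the learners.** Put $\lambda=\sqrt{A/L}/80$. For $t<T$, the variables $X_t^j$ are partial sums of $PT/K_1$ martingales, each with $(K_1-1)B$ increments of weight $\gamma/B$. The variables $Y_t^j$ are partial sums of $PT/(SK_2)$ martingales, each with $(K_2-K_1)SB$ increments of weight $\gamma/(SB)$.

By (5.1), Doob's inequality and a union bound, the probability that any of them exceeds $\lambda$ in norm is at most
$$C_q\frac{PT}B\Big(\frac{\gamma\sigma}\lambda\Big)^q\Big(\frac QB\Big)^{q/2-1}\le C_q\,\delta P^2D^{1-q/2}\le C_q\delta.$$
Here we used $(\gamma\sigma/\lambda)^2=4m\delta/(Dh^2)$, $T\le2Dh$, $h\ge m/(PB)$ and $h^2\ge mQ/B$.

Outside this event, $\|Z_t\|\le2\lambda$. By (5.3), the quantity $d_t=\max_j\|w_t^j-\bar w_t\|$ then satisfies
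$$d_t\le4\lambda+\gamma K_2\big(\epsilon+20L\max_{s<t}d_s\big)\le4\lambda+\frac\epsilon{40L}+\frac12\max_{s<t}d_s.$$
By induction, $d_t\le8\lambda+\epsilon/(20L)<A/(2G)$.

Since $\hat F$ is $G$-Lipschitz, (5.9) places every $w_t^j$ and $\bar w_t$ with $t<T$ in the set $\{\hat F<F^*+A\}=\{F<F^*+A\}$. The two problems coincide on this set, so the two runs coincide. The first inequality of (5.9) proves the theorem. $\square$

### 5.5 Proof of Theorem 3.5

Rescale so that $L=\epsilon=1$, $\Delta=D$ and $\sigma^2=m$. Let $T=\delta PDm/(64B)$, $R=2\sqrt{D/\delta}$ and $\Lambda=P(T+1/\gamma)$. Start from $w_0=0$, with
$$F(x,y)=\rho(D-x)+\tfrac12y^2+\Lambda\,\rho(x+1)\,\rho(y-R).$$
Then $F^*=0$ and $F(0)\le D$. On $\mathcal X$, we have $|y|<R$, so the gradient is $1$-Lipschitz there. Moreover, $\partial_xF\ge-1$ everywhere. Equality holds if $x\le-1$, and also if $x\le D-1$ and $y\le R$.

Let $n=\lfloor(D-1)/\gamma\rfloor\ge D/(2\gamma)$. If $n\ge T$, zero noise proves the claim.

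Otherwise, let the noise be $\pm(0,2RB/\gamma)$, each with probability $1/(2PBn)$, and zero with the remaining probability. Its variance is
$$\frac{4R^2B}{P\gamma^2n}\le\frac{64Bn}{\delta PD}\le m.$$

Let $s$ be the first step with a nonzero noise sample. Then $\Pr(s<n)\ge1-1/e$. The probabilities $\Pr(s=i)$ decrease in $i$, and $K_1\ge2$, so at least half of this mass lies on steps with $K_1\nmid s+1$. Given $s$, the probability that step $s$ has exactly one nonzero sample, and that its sign is negative, is at least $1/(2e)$. All of this happens with probability at least $(1-1/e)/(4e)>1/20$.

On this event, $\partial_xF(\bar w_t)=-1$ for all $t\le s+1$, because the mean has $x\le D-1$ and $y\le2R/P\le R$. At time $s+1$, one learner is at $(\gamma(s+1),2R)$, where $\partial_xF\ge\Lambda-1$. Hence, for $s+2\le t\le T$,
$$\bar x_t\le\gamma t-\gamma\Lambda/P\le-1,$$
and again $\partial_xF(\bar w_t)=-1$. $\square$
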